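# THE LEAST EXPECTED SAMPLE SIZE OF INDIFFERENCE-ZONE SELECTION: THE MANY-ALTERNATIVE CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how few samples a procedure can take while meeting the indifference-zone guarantee for $k$ normal alternatives with common known variance $\lambda^2$, when the confidence $P^*=1-\alpha$ is fixed and $k$ grows. We prove that the least expected sample size per alternative in the slippage configuration converges, for every $P^*$ and every indifference-zone parameter $\delta$. The limit is the value of an optimization problem about a single random walk. For small $\delta/\lambda$, and in units of $\lambda^2/\delta^2$, both this limit and the minimax cost over the whole preference zone are $\frac12\log(1/\alpha)+\alpha^{(\sqrt2-1)/2+o(1)}$ as $\alpha\to0$. In contrast, every procedure that samples its surviving alternatives equally, including the Bayes-inspired Indifference Zone (BIZ) procedure, needs at least $2\log(1/\alpha)$. This is more than twice the optimum at $P^*=0.9$, and four times the optimum as $P^*\to1$.

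## 1 INTRODUCTION

A simulation study often ends with a choice among thousands of designs, such as staffing plans or reorder policies, whose mean performances can only be estimated by sampling. In the indifference-zone (IZ) formulation of this ranking and selection problem (Bechhofer 1954), the best of $k$ alternatives must be selected with probability at least $P^*=1-\alpha$ whenever it leads the others by $\delta$. This paper asks what that guarantee costs when $k$ is large.

The elimination procedures of Paulson (1964) and Kim and Nelson (2001) rest on Bonferroni's inequality and become conservative as $k$ grows. The BIZ procedure of Frazier (2014) removes this conservatism. Toscano-Palmerin and Frazier (2015) show that its bound on the probability of correct selection remains valid and tight for non-normal samples as $\delta\to0$. A tight bound on the error, however, does not tell us whether the number of samples is close to the least possible.

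Three lines of work bear on that question.

- **Order of growth.** The optimal worst-case order is $k\delta^{-2}\log(1/\alpha)$ (Mannor and Tsitsiklis 2004; Even-Dar et al. 2006; see also Zhong and Hong 2022). For small $\alpha$, Hassidim et al. (2020) reach a constant that corresponds to $2\log(1/\alpha)$ in the units of this paper. Simchowitz et al. (2017) separate the cost of finding the best alternative from the cost of verifying it. Their results, and the instance-wise results of Aronow et al. (2026), hold up to constant factors.
- **High confidence.** Sharp constants are known when $k$ is fixed and $\alpha\to0$ (Jennison et al. 1982; Garivier and Kaufmann 2016). The change of measure used there suggests the lower bound $\frac12\log(1/\alpha)$ per alternative. Those results do not say what is attainable at a fixed $\alpha$.
- **Scanning.** If the means are known to form a given slippage configuration and only the label of the best is unknown, following the leader is optimal (Zigangirov 1966; *Yes, Follow the Leader!* 2027). An IZ procedure must also be correct at configurations that this problem excludes.

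Our contribution is to determine the cost of the IZ guarantee itself. Theorem 1 gives the exact limit of the least expected sample size per alternative in the slippage configuration, over all adaptive procedures and for every $P^*$ and $\delta$. It also shows that the stronger good-selection guarantee costs nothing more there. Theorem 2 evaluates this limit, together with the minimax cost over the preference zone. For small $\delta/\lambda$ it gives bounds within 17% of each other at the usual confidence levels, and an expansion as $P^*\to1$ whose remainder has an exact exponent. Theorem 3 shows that BIZ and the other elimination procedures are far from this optimum.

Searching first and verifying afterwards is a known design (Karnin 2016), and our lower bound borrows the empirical-measure method of mean-field control (Lacker 2017). The new step is to show that every IZ procedure reduces in the limit to a search followed by a verification, and to identify exactly which errors these must control.

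Section 2 states the problem and Section 3 describes the procedures. Section 4 proves the limit theorem, Section 5 evaluates the limit, and Section 6 compares it with BIZ. Section 7 concludes.

## 2 INDIFFERENCE-ZONE RANKING AND SELECTION

Samples from alternative $x\in\{1,\dots,k\}$ are $N(\mu_x,\lambda^2)$, with $\lambda$ known, and all samples are independent. A procedure uses past samples and an independent seed to choose what to sample next, when to stop, and which alternative $\hat x$ to select.

The *preference zone* PZ consists of the $\mu$ whose largest coordinate exceeds all the others by at least $\delta$. A *slippage configuration* has one mean exactly $\delta$ above the others, which are equal. The *IZ guarantee* requires that the best be selected with probability at least $P^*$ for every $\mu\in\mathrm{PZ}$. It is implied by the *good-selection guarantee*, which requires
$$\mathbb P_\mu\big(\mu_{\hat x}>\max_x\mu_x-\delta\big)\ge P^*\quad\text{for every }\mu\in\mathbb R^k .$$

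Let $h=\delta^2/\lambda^2$. We multiply each sample by $\delta/\lambda^2$, say that it takes time $h$, and measure means in units of $\delta$. The running sum $Y_x(t)$ is then a Brownian motion with drift $\mu_x$ observed on the grid $\{0,h,2h,\dots\}$, and the IZ parameter is $1$. Let $T$ be the total time, so that the number of samples is $T\lambda^2/\delta^2$. Define
$$
S_k=\inf\ \sup_{\mu\text{ slippage}}\frac{\mathbb E_\mu T}{k},\qquad
M_k=\inf\ \sup_{\mu\in \mathrm{PZ}}\frac{\mathbb E_\mu T}{k},
$$
where the infima are over all procedures with the IZ guarantee. Clearly $S_k\le M_k$. We write $L=\log(1/\alpha)$. Unless we say otherwise, $h$ and $\alpha\in(0,1)$ are fixed.

## 3 SEARCH-AND-VERIFY PROCEDURES

### 3.1 Plans

Consider a single walk $Y$, whose law is $\mathbb P_m$ when its drift is $m$. A *rule* is a stopping time $\tau$ with values in $\{0,h,\dots,\infty\}$, which may also use a private random variable independent of $Y$. The walk *escapes* $\tau$ if $\tau=\infty$. Put
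$$c(\tau)=\mathbb E_0\tau,\qquad s_m(\tau)=\mathbb P_m(\tau<\infty).$$

For the continuous path, let $V(\theta,\ell)=\inf\{t:Y(t)\le\theta t-\ell\}$. For $\theta,\ell>0$ and $m>\theta$,
$$
\mathbb E_0V(\theta,\ell)=\ell/\theta,\qquad \mathbb P_m(V(\theta,\ell)<\infty)=e^{-2(m-\theta)\ell}.\tag{1}
$$
Rounding $V$ up to the grid gives a rule $\lceil V\rceil\le V+h$. Indeed, the path between samples can be simulated by Brownian bridges, whose law does not depend on $m$.

A *plan* consists of search rules $0=\tau_0\le\tau_1\le\dots\le\tau_J$ and verification rules $\sigma_j\ge\tau_j$ for $1\le j\le J$. The rules may depend on a random variable $R$ that is common to all alternatives. The quantities $c$ and $s_m$ are then computed given $R$, and we require all the values of $c$ to be bounded by a constant. Put
$$
p_j=s_1(\tau_{j-1})-s_1(\tau_j)\ \ (j\le J),\qquad p_{J+1}=s_1(\tau_J),\qquad\sigma_{J+1}=\tau_J .
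$$

The idea is as follows. In round $j$, every alternative is sampled up to $\tau_j$. If one escapes and turns out to have drift $1$, the others are continued up to $\sigma_j$ in case there is a better one. If none escapes in $J$ rounds, we give up. The *cost* of the plan is
$$
C=\mathbb E\sum_{j=1}^{J+1}p_j\,c(\sigma_j).
$$
Its *errors* are $e_0(m)=\mathbb E\,s_m(\tau_J)$ for $m\ge1$ and, for $n\ge1$ and $m\ge2$,
$$
e_n(m)=\mathbb E\Big[\,n\sum_{j=1}^Jp_j\,s_1(\sigma_j)^{n-1}s_m(\sigma_j)+s_1(\tau_J)^n s_m(\tau_J)\Big].\tag{2}
$$

To interpret (2), take one walk with drift $m$ and $n$ walks with drift $1$, independent given $R$. Then $e_n(m)$ is the probability of the following *failure event*. Either no walk escapes $\tau_J$, or some drift-$1$ walk first escapes at round $j$ and no other walk escapes $\sigma_j$.

Define
$$
\kappa_h(\alpha)=\inf\{\,C:\ \text{all errors of the plan are at most }\alpha\,\}.\tag{3}
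$$
This problem does not involve $k$. The plan with $J=1$ and $\sigma_1=\tau_1=\lceil V(\frac12,L)\rceil$ is feasible, so $\kappa_h$ is finite. Plans can be mixed through $R$, so $\kappa_h$ is convex and hence continuous on $(0,1)$.

### 3.2 The Procedures

Let $\eta=k^{-1/8}$, and let $H$ be $k^{1/16}$ rounded up to the grid. To *measure* an alternative to accuracy $a$ is to estimate its mean from fresh samples taking time $10a^{-2}\log k$, rounded up. Both algorithms below use two subroutines.

**Pilot.** Measure $\lceil\sqrt k\rceil$ randomly chosen alternatives to accuracy $\eta$. Let $b$ be the second largest estimate, obtained from alternative $x_0$. Center all later observations at $b$, so that the drifts become $m_x=\mu_x-b$.

**Applying a rule $\tau$ to $x$.** Sample $x$ up to time $\tau\wedge H$, reusing its earlier search samples. If $\tau>H$, then $x$ is *promoted* and is measured to accuracy $1/8$. If that estimate exceeds $1/2$, then $x$ is *flagged* and is measured to accuracy $\eta$. No measurement is repeated.

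**Algorithm 1** (given a plan and $\varepsilon\in(0,1)$).

1. Run the pilot and draw $R$.
2. Using separate samples, apply $\lceil V(\frac12,1)\rceil$ to each alternative independently with probability $\varepsilon$. If two or more are flagged, go to step 5. Otherwise erase the flags.
3. For $j=1,\dots,J$, apply $\tau_j$ to all alternatives. At the first $j$ that produces a flag, apply $\sigma_j$ to all alternatives and leave the loop.
4. If nothing is flagged, select $x_0$. If exactly one alternative is flagged and its estimate is within $2\eta$ of $1$, select it. Otherwise go to step 5.
5. Measure all alternatives to accuracy $1/4$ and select the one with the largest estimate.

**Algorithm 2** (given $\theta\in(0,1)$, $\theta'\in(0,2)$, levels $\ell_1,\ell_2>0$ and an integer $J$).

1. Run the pilot.
2. For $j=1,\dots,J$, apply $\lceil V(\theta,j\ell_1/J)\rceil$ to all alternatives. Leave the loop once a flagged alternative has an estimate of at least $1-2\eta$.
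3. Apply $\lceil V(\theta',\ell_2)\rceil$ to all alternatives.
4. Select the flagged alternative with the largest estimate, or $x_0$ if there is none.

Imagine the samples for all $O(k)$ possible measurements drawn in advance, and let $G$ be the event that all these measurements are accurate. Then $\mathbb P(G^c)=O(k^{-4})$, and $G$ and $b$ are independent of the search samples. Since $T=O(k^{5/4}\log k)$ always, both $G^c$ and the pilot contribute $o(k)$ to $\mathbb ET$. We therefore work on $G$, where the following facts hold for large $k$.

**(F1)** We have $|m_{x_0}|\le\eta$. In PZ, $\max_xm_x\ge1-\eta$. In a slippage configuration, the best drift is within $\eta$ of $1$ and the others are within $\eta$ of $0$.

**(F2)** A promoted alternative is flagged if $m_x\ge3/4$, and is not flagged if $m_x\le3/8$.

**(F3)** The expected number of $x$ with $m_x>\eta$ is $O(\sqrt k)$. Indeed, such an $x$ has a larger mean than the second best member of the random pilot set.

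**(F4)** The laws up to time $H$ of two walks whose drifts differ by at most $3\eta$ are within $3\eta\sqrt H=o(1/H)$ in total variation.

## 4 THE LEAST EXPECTED SAMPLE SIZE

### 4.1 Proof Outline

For the lower bound, we take any IZ procedure and charge it only for the first $H$ units of time on each alternative. We run it on data with all means zero, which gives a *trunk*. We also run it with one alternative behaving as if it had mean $1$ after time $H$, which gives a *branch*.

By a martingale law of large numbers, the empirical distribution of the sampling times is asymptotically that of a family of rules for a single walk. The trunk yields the search rules and the branches yield the verification rules. The IZ guarantee at the configurations $(m,1,\dots,1,0,\dots,0)$ yields the constraints (2). This is Lemma 1, and Lemma 2 removes the truncation. Lemma 3 shows that Algorithm 1 attains the cost of any plan, so that no other constraints matter.

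### 4.2 Preliminaries for the Proof of the Main Theorem

In Lemmas 1 and 2, $H>0$ is a fixed grid time that does not depend on $k$. A *truncated plan* is defined like a plan, except that its rules are bounded by $H$ and a walk escapes $\tau$ when $\tau=H$. Thus $s_m(\tau)=\mathbb P_m(\tau<H)$. Let
$$D_m(Y)=\exp(mY(H)-m^2H/2)$$
be the likelihood ratio of drift $m$ to drift $0$. All its moments are finite.

Consider a joint law of the walk up to time $H$ and finitely many grid times $\tau_i\le H$. The *history at $t$* consists of $Y(s)$ and the indicators $\mathbf 1\{\tau_i\le s\}$ for $s\le t$. We call the law *causal* if, for each grid time $t<H$, the increment $Y(t+h)-Y(t)$ is $N(0,h)$ and independent of the history at $t$.

A causal law $\nu$ is realized by rules: at each time, draw the new indicators from their conditional law given the path so far and the earlier indicators. For these rules, $s_m(\tau_i)=\int D_m\mathbf 1\{\tau_i<H\}\,d\nu$.

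**Lemma 1.** *For every $H$ and $\varepsilon>0$, there is a truncated plan with all errors at most $\alpha$ and cost at most $\liminf_kS_k+\varepsilon$.*

*Proof.* Assume that the $\liminf$ is finite, and take a subsequence of IZ procedures that attains it.

*Step 1: trunk and branches.* Include in the seed the centered noise of all samples beyond time $H$. A run is then a function of the seed, the paths $Y_y$ up to time $H$, and a vector of means. The $y$-th mean is used only after alternative $y$ reaches time $H$. Call the samples up to time $H$ *paid*, and let $\mathbb E_0$ refer to driftless paths.

The *trunk* is the run with the zero vector of means. *Branch $x$* is the run on the same paths and seed with the $x$-th unit vector of means. The two agree until $x$ reaches time $H$. These runs need not stop, but each takes finitely many paid samples.

Divide the paid samples of the trunk into $J=\lceil H/\varepsilon\rceil$ rounds of $\lceil\varepsilon k/h\rceil$ samples each, where late rounds may be short or empty. Let $T_y^j$ be the paid time given to $y$ by the end of round $j$, with $T_y^{J+1}=T_y^J$. Let $j(x)$ be the first $j\le J$ with $T_x^j=H$, or $J+1$ if there is none. Let $U_y^x$ be the larger of $T_y^{j(x)}$ and the paid time given to $y$ in branch $x$. Then
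$$
\sum_yU_y^x\le(\text{total time of branch }x)+\varepsilon k+h.\tag{4}
$$

Let $\nu$ be the empirical distribution over $y$ of $(Y_y,T_y^1,\dots,T_y^J)$. Let $\rho^x$ be that of $(Y_y,T_y^{1\wedge j(x)},\dots,T_y^{J\wedge j(x)},U_y^x)$. We denote the time coordinates by $\tau_1,\dots,\tau_J$ and $\sigma$.

*Step 2: a law of large numbers.* Fix $x$ and a grid time $t<H$. Let $f$ be a bounded continuous function of the history at $t$. Let $g$ be bounded and continuous with mean zero under $N(0,h)$.

Reveal the seed, and then reveal the increments one at a time in this order:

1. those drawn by the trunk through round $j(x)$;
2. the further ones drawn by branch $x$;
3. the rest, in their natural order.

When $Y_y(t+h)-Y_y(t)$ is about to be revealed, each time coordinate of $y$ in $\rho^x$ is either already known or known to exceed $t$. So the value of $f$ for $y$ is known. Hence $k\int f\cdot g(Y(t+h)-Y(t))\,d\rho^x$ is a sum of $k$ bounded martingale differences, and
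$$
\mathbb E_0\Big(\int f\cdot g(Y(t+h)-Y(t))\,d\rho^x\Big)^2=O(1/k)\tag{5}
$$
uniformly in $x$. The same holds for $\nu$, if we reveal the whole trunk first.

*Step 3: passing to the limit.* Let $X$ be uniform on $\{1,\dots,k\}$. Let $Q_k$ be the law under which $Y_X$ has drift $1$ and the other paths are driftless. Its density is $D_1(Y_X)$.

The expected empirical distribution of the paths converges, so the laws of $(\nu,j(X),\rho^X)$ under $Q_k$ are tight. Pass to a subsequence along which they converge to the law of some $(\nu,\mathbf j,\rho)$. By (5), the Cauchy–Schwarz inequality and a countable determining family of pairs $f,g$, the limits $\nu$ and $\rho$ are almost surely causal.

The following closed conditions also pass to the limit:

- the $\tau_i$ increase in $i$;
- the $(Y,\tau)$-marginal of $\rho$ is the image of $\nu$ under $\tau_i\mapsto\tau_{i\wedge\mathbf j}$;
- under $\rho$ we have $\sigma\ge\tau_J$, with equality if $\mathbf j=J+1$.

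Put $p_j(\nu)=\int D_1\mathbf 1\{\tau_{j-1}<H=\tau_j\}\,d\nu$ for $j\le J$, and $p_{J+1}(\nu)=\int D_1\mathbf 1\{\tau_J<H\}\,d\nu$. For bounded continuous $F\ge0$, averaging over $X$ gives
$$\mathbb E_{Q_k}[F(\nu)\mathbf 1\{j(X)=j\}]=\mathbb E_0[F(\nu)p_j(\nu)].$$
The density $k^{-1}\sum_xD_1(Y_x)$ tends to $1$ in mean square, so $\nu$ has the same limit law under $\mathbb E_0$ as under $Q_k$. The functions $p_j$ are lower semicontinuous, so in the limit $\mathbb P(\mathbf j=j\mid\nu)\ge p_j(\nu)$. Both sides sum to one over $j$, and therefore
$$
\mathbb P(\mathbf j=j\mid\nu)=p_j(\nu).\tag{6}
$$

*Step 4: errors.* Fix $n\ge1$ and $m\ge2$. Give mean $1$ to distinct alternatives $x_1,\dots,x_n$, mean $m$ to another alternative $y$, and mean $0$ to the rest. This configuration is in PZ, and its density is $D=D_m(Y_y)\prod_iD_1(Y_{x_i})$.

For $1\le i\le n$, let $B_i$ be the event that $j(x_i)\le J$ and $U_z^{x_i}<H$ for every other alternative $z$ with nonzero mean. Let $B_0$ be the event that $T_z^J<H$ for every $z$ with nonzero mean. On $B_i$ we have $j(x_i)<j(x_l)$ for all $l\ne i$, so $B_0,\dots,B_n$ are disjoint.

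The true run equals branch $x_i$ on $B_i$, and equals the trunk on $B_0$. Let $N_i$ be the event that this branch, or the trunk when $i=0$, does not select $y$. The IZ guarantee gives
$$
\sum_{i=0}^n\mathbb E_0[D\,\mathbf 1_{B_i\cap N_i}]\le\alpha .
$$

Average this over $(x_1,\dots,x_n,y)$. Allowing repeated indices changes the average by $O(1/k)$. Each run selects at most one $y$, so dropping the events $N_i$ changes the average by at most a constant times
$$k^{-1}\big\|\max_yD_m(Y_y)\big\|_2=O(k^{-1/2}).$$
Write $s_m(\rho)=\int D_m\mathbf 1\{\sigma<H\}\,d\rho$. The average now factors, and we obtain
$$
\mathbb E_{Q_k}\Big[\big(n\mathbf 1\{j(X)\le J\}+\mathbf 1\{j(X)=J+1\}\big)\,s_1(\rho^X)^{n-1}s_m(\rho^X)\Big]\le\alpha+o(1).\tag{7}
$$
For $n=0$ and $m\ge1$, the same argument gives $\mathbb E_0\int D_m\mathbf 1\{\tau_J<H\}\,d\nu\le\alpha+o(1)$. By lower semicontinuity, these bounds hold in the limit with right side $\alpha$, for every $n$ and $m$.

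*Step 5: the plan.* Let $R=(\nu,\rho_1,\dots,\rho_J)$, where $\rho_j$ is drawn from the conditional law of $\rho$ given $\nu$ and $\mathbf j=j$. Realize $\nu$ by rules $\tau_1\le\dots\le\tau_J$. From time $\tau_j$ on, define $\sigma_j$ by the conditional stopping probabilities of $\sigma$ under $\rho_j$. The laws are causal and agree on $(Y,\tau_1,\dots,\tau_j)$, so this realizes $\rho_j$. When $p_j(\nu)=0$, take $\sigma_j=\tau_j$.

By (6) and Step 4, all errors of this truncated plan are at most $\alpha$. Its cost is $\mathbb E\int\sigma\,d\rho$. Under $Q_k$ the true run is branch $X$, so (4) bounds this cost by $\liminf S_k+\varepsilon$. ∎

**Lemma 2.** *Let $H>1$. If a truncated plan has cost $C$ and errors at most $\alpha$, then some plan has errors at most $\alpha+H^{-2}$ and cost at most*
$$\Big(1+\frac{4\log H+h}{H}\Big)\Big(C+\frac1H\Big).$$

*Proof.* Let $\zeta$ be the rule $\lceil V(\frac12,2\log H)\rceil$ for the walk restarted at time $H$. In every rule of the truncated plan, replace the value $H$ by $H+\zeta$. This preserves the order of the rules.

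Call a walk *hidden* if $\zeta<\infty$. This event is independent of the path up to $H$. By (1), it has probability at most $H^{-2}$ when the drift is at least $1$. A hidden walk escapes none of the new rules. Any other walk escapes a new rule exactly when it escapes the old one.

Suppose the drift-$m$ walk is not hidden, and exactly $n'$ of the drift-$1$ walks are not hidden. Then the new failure event is the old one for $n'$ walks, which has probability at most $\alpha$. So the new errors are at most $\alpha+H^{-2}$.

Since $\mathbb P_0(\tau=H)\le c(\tau)/H$, each $c(\tau)$ grows by a factor of at most $1+(4\log H+h)/H$. The weights $p_1,\dots,p_J$ do not increase. The weight $p_{J+1}$ increases by at most $H^{-2}$, and the old $c(\tau_J)$ is at most $H$. This gives the bound on the cost. ∎

**Lemma 3.** *Suppose a plan has cost $C$ and errors at most $\alpha'<\alpha$. For large $k$, Algorithm 1 has the good-selection guarantee, and in slippage configurations it satisfies $\mathbb ET/k\le C+\varepsilon(2+h)+o(1)$.*

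*Proof.* Here $H$ and $\eta$ are as in Section 3.2. Condition on the measurements and work on $G$. Let $y$ have the largest drift $m^*$. Let $I=\{x:|m_x-1|\le3\eta\}$ and $n=|I|$.

Step 5 always makes a good selection. By (F1), a bad selection can therefore occur in only two ways:

- (i) nothing is flagged, and $m^*\ge1-\eta$;
- (ii) the only flagged alternative is in $I$, and $m^*\ge2-3\eta$.

If $m^*<2-3\eta$, only (i) is possible. By (F2), it requires that $y$ not be promoted by $\tau_J$. By (F4), this has probability at most $e_0(m^*\vee1)+o(1)$.

Now let $m^*\ge2-3\eta$. Step 2 flags each member of $I$ independently with probability at least $\varepsilon(1-e^{-1/2})$. So there is an $n_0$, depending only on $\varepsilon$ and $\alpha'$, such that for $n>n_0$ step 2 leads to step 5 with probability at least $1-\alpha'$.

For $n\le n_0$, both (i) and (ii) imply the failure event for the walks in $I\cup\{y\}$, with promotion in place of escape. By (F4), we may change the drifts in $I$ to $1$, and that of $y$ to $m^*\vee2$, at a cost of $o(1)$. Given $R$, we have
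$$\mathbb P_m(\tau\le H)\le s_m(\tau),\qquad \mathbb P_1(\tau_{j-1}\le H<\tau_j)\to p_j .$$
By bounded convergence, the probability of a bad selection is at most $e_n(m^*\vee2)+o(1)$, uniformly in $m^*$ and $n\le n_0$. In all cases it is below $\alpha$ for large $k$.

In a slippage configuration only the best can be flagged, and its estimate is within $2\eta$ of $1$. So step 5 is not reached. The final rule applied is $\sigma_j$ with probability tending to $p_j$, and given $b$ and $R$ it is independent of the inferior walks.

By (F4), each inferior alternative then takes expected search time at most $c(\sigma_j)+o(1)$. It is promoted with probability $O(1/H)$, at a measurement cost of $O(\log k)$. Step 2 adds $\varepsilon(2+h)+o(1)$ per alternative, and the best takes time $o(k)$. Averaging over $R$ by bounded convergence finishes the proof. ∎

### 4.3 The Main Result

**Theorem 1.** *For every $h>0$ and $\alpha\in(0,1)$,*
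$$
\lim_{k\to\infty}S_k=\kappa_h(\alpha).
$$
*That is, the least expected number of samples in the slippage configuration, among all procedures with the IZ guarantee, is $(\kappa_h(\alpha)+o(1))\,k\lambda^2/\delta^2$. The limit is the same if the good-selection guarantee is required.*

*Proof.* By Lemmas 1 and 2, for all large grid times $H$,
$$
\kappa_h(\alpha+H^{-2})\le\Big(1+\frac{4\log H+h}{H}\Big)\Big(\liminf_kS_k+\varepsilon+\frac1H\Big).
$$
Let $H\to\infty$ and $\varepsilon\to0$. By continuity of $\kappa_h$, we get $\kappa_h(\alpha)\le\liminf S_k$.

By Lemma 3, $\limsup S_k\le\kappa_h(\alpha')$ for every $\alpha'<\alpha$, and this holds even among procedures with the good-selection guarantee. Let $\alpha'\uparrow\alpha$. ∎

## 5 THE SIZE OF THE LIMIT AND THE MINIMAX COST

For $\theta\in(0,1)$ and $r\in(0,1]$, define
$$
u(\theta)=\frac{wL+\alpha^{w}-\alpha}{2\theta(1-\theta)}\quad\text{with } w=\frac{1-\theta}{2-\theta},\qquad
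v(r)=2\log\frac1r+\frac12+\frac{8r}5-2\alpha-\frac{\alpha}{2r^4}.
$$

**Theorem 2.** *(a) For all $h$, $\alpha$, $\theta$ and $r$,*
$$
\max\{2P^*,v(r)\}\le\kappa_h(\alpha)\le\liminf_kM_k\le\limsup_kM_k\le u(\theta)+h .
$$
*(b) Let $\gamma=(\sqrt2-1)/2$. As $\alpha\to0$, uniformly in $h$,*
$$
\tfrac12L+\alpha^{\gamma+o(1)}\le\kappa_h(\alpha)\le\limsup_kM_k\le\tfrac12L+\alpha^{\gamma+o(1)}+h .
$$
*The upper bounds are achieved with the good-selection guarantee.*

Since $u(\frac12)=2P^*+O(P^{*2})$, the bounds for small $h$ are asymptotically sharp at both ends of the range of $P^*$.

*Proof.* The inequality $\kappa_h(\alpha)\le\liminf M_k$ follows from Theorem 1.

*Lower bounds.* Take a feasible plan. Put $s_*=s_1(\tau_J)$, so that $\mathbb Es_*\le\alpha$. Let $U$ be uniform on $(0,1)$ and independent of $R$. Define $\sigma=\sigma_j$ if $s_1(\tau_j)<U\le s_1(\tau_{j-1})$, and $\sigma=\tau_J$ if $U\le s_*$. Then
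$$
C=\mathbb E\,c(\sigma),\qquad\mathbb E\,s_2(\sigma)=e_1(2)\le\alpha,\qquad s_1(\sigma)\le U\vee s_* .\tag{8}
$$
By the likelihood ratio identity, Jensen's inequality and Wald's identity,
$$s_m(\sigma)=\mathbb E_0e^{mY(\sigma)-m^2\sigma/2}\ge e^{-m^2c(\sigma)/2}.$$
Hence $c(\sigma)\ge-2\log(U\vee s_*)$. Integrating over $U$ gives $C\ge2(1-\mathbb Es_*)\ge2P^*$.

Next let $\phi(a)=\min\{c+e^{-2c}/(2r^4):c\ge-2\log a\}$. Explicitly,
$$\phi(a)=-2\log(a\wedge r)+\frac{(a\wedge r)^4}{2r^4}.$$
By (8), $C+\alpha/(2r^4)\ge\mathbb E\phi(U\vee s_*)$. The function $s\mapsto\int_0^1\phi(a\vee s)\,da$ equals $2\log(1/r)+\frac12+\frac{8r}5$ at $s=0$, and its derivative is $s\phi'(s)\ge-2$. Hence $C\ge v(r)$.

For (b), put $z=L/2$ and $W=\sigma-Y(\sigma)-z$. Let $\psi(d)=d+(e^{-2d}-1)/2$, which is nonnegative. The same two identities give
$$c(\sigma)+\frac{s_2(\sigma)}{2\alpha}=z+\frac12+\mathbb E_0\psi(W).$$
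So (8) implies
$$
C-z\ge\mathbb E\big[\mathbb E_0\psi(W)\big].\tag{9}
$$

Let $t=\sqrt2\,z$. For the continuous path, let $B=\{z+1\le t-Y(t)\le z+2\}$, and put
$$q=\mathbb P_1(B)=\exp\big(-z^2/(2t)+O(\log z)\big).$$
On $A=B\cap\{\sigma>t\}$, Wald's identity shows that the conditional mean of $W$ at time $t$ is at least $1$. Since $\psi(d)\ge d-\frac12$, we get $\mathbb E_0\psi(W)\ge\mathbb P_0(A)/2$.

If $s_1(\sigma)\le q/2$, then $\mathbb P_1(A)\ge q/2$. On $B$, the likelihood ratio of drift $0$ to drift $1$ at time $t$ is at least $e^{z-t/2}$. So in this case $\mathbb P_0(A)\ge(q/2)e^{z-t/2}$.

By (8) and Markov's inequality, $s_1(\sigma)\le q/2$ with probability at least $(q/2)\mathbb P(s_*\le q/2)\ge q/2-\alpha$. Since $\alpha=o(q)$, inequality (9) yields
$$
C-z\ge\Big(\frac q2-\alpha\Big)\frac q4\,e^{z-t/2}=\exp\big(-(\sqrt2-1)z+O(\log z)\big)=\alpha^{\gamma+o(1)} .
$$

*Upper bounds.* Take $\alpha'<\alpha$, and run Algorithm 2 with levels defined by
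$$e^{-2(1-\theta)\ell_1}=e^{-2(2-\theta')\ell_2}=\alpha'.$$
Let $y$ have the largest drift $m^*$. We check the guarantee on $G$ in three cases.

- If $m^*<1-\eta$, then $x_0$ and every flagged alternative are good, by (F1) and (F2).
- If $1-\eta\le m^*<2-3\eta$, any flagged alternative with estimate at least $1-2\eta$ is good. One exists unless $V(\theta,\ell_1)<\infty$ for $y$. By (1), that has probability at most $\alpha'+o(1)$.
- If $m^*\ge2-3\eta$, then $y$ is flagged by the end of step 3, except with probability at most $\alpha'+o(1)$. The selected drift is then at least $m^*-2\eta$.

So the good-selection guarantee holds for large $k$.

Now let $\mu\in\mathrm{PZ}$, so that $m^*\ge1-\eta$. The variable $\Lambda_y=\sup_t(\theta t-Y_y(t))$ is exponential with rate at least $2(1-\eta-\theta)$. It is independent of the other walks, and step 2 ends at a level no larger than $(\Lambda_y+\ell_1/J)\wedge\ell_1$.

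By (F3), the alternatives with $m_x>\eta$ take expected total time $O(k^{3/4}\log k)$. For each other alternative, the hitting times are at most those for drift $\eta$. Such an alternative is promoted with probability $O(1/H)$, at a cost of $O(\log k)$, and is never flagged.

By monotonicity and (1), $V$ is continuous in mean in its slope and level. Letting $k\to\infty$, then $J\to\infty$ and $\alpha'\uparrow\alpha$, we obtain
$$
\limsup_kM_k\le h+\mathbb E_0\max\Big\{V\Big(\theta,\ \Lambda\wedge\frac{L}{2(1-\theta)}\Big),\ V\Big(\theta',\frac{L}{2(2-\theta')}\Big)\Big\},\tag{10}
$$
where $\Lambda$ is an independent exponential variable with rate $2(1-\theta)$. For $\theta'=\theta$, the expectation equals $u(\theta)$ by (1). This proves (a).

For (b), take $\theta'=1$ and $\theta=1-\sqrt2/4$. Put $V=V(\theta,\Lambda)$ and $Z=V-Y(V)=\Lambda+(1-\theta)V$. The maximum in (10) is at most the first time $t\ge V$ at which $t-Y(t)\ge L/2$. By Wald's identity, this time has mean $L/2+\mathbb E_0(Z-L/2)^+$.

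The moment generating function of the hitting time gives, for $0<\beta\le\sqrt2-1$,
$$
\mathbb E_0[e^{\beta Z}\mid\Lambda]=\exp\Big\{\Lambda\Big(\beta+\theta-\sqrt{\theta^2-2\beta(1-\theta)}\Big)\Big\}.
$$
The coefficient of $\Lambda$ is increasing in $\beta$. At $\beta=\sqrt2-1$ it equals $1/\sqrt2$, which is the rate of $\Lambda$. Hence $\mathbb E_0e^{\beta Z}<\infty$ for every $\beta<2\gamma$, and so $\mathbb E_0(Z-L/2)^+=O(\alpha^{\beta/2})$ for every such $\beta$. ∎

The upper bound in (a) survives without normality when $\delta\to0$, the regime studied by Toscano-Palmerin and Frazier (2015).

**Corollary 1.** *Suppose the samples are $\mu_x+\lambda\xi$, where $\xi$ has any fixed law with mean $0$ and variance $1$. Let $\theta\in(0,1)$ and $\varepsilon>0$. If $\delta$ is small enough and then $k$ is large enough, a version of Algorithm 2 has the good-selection guarantee and satisfies $\sup_{\mu\in\mathrm{PZ}}\mathbb E_\mu T/k\le u(\theta)+\varepsilon$.*

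*Proof.* Take $\theta'=\theta$ and check the lines only at grid times. Measure by a median of $O(\log k)$ batch means, which preserves the bound on $\mathbb P(G^c)$ and the order of the measurement costs. By monotonicity in the drift, we may replace $\eta$ in the bounds above by a small fixed number. It remains to replace the two formulas in (1).

Let $\Delta=(\theta-m)h-\sqrt h\,\xi$. For $m>\theta$, Kingman's heavy-traffic theorem (Asmussen 2003, Section X.7) states that the maximum of the random walk with steps $\Delta$ converges in law, as $h\to0$, to an exponential variable with rate $2(m-\theta)$. This replaces the second formula.

For $m<\theta$ and any $a>0$, Wald's identity gives
$$(\theta-m)\,\mathbb EV\le\ell+a+\mathbb EV\cdot h^{-1}\mathbb E[\Delta;\Delta>a].$$
The last factor is at most $\mathbb E[\Delta^2;\Delta>a]/(ah)$, which tends to $0$. So $\limsup_{h\to0}\mathbb EV\le\ell/(\theta-m)$, which replaces the first formula. ∎

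## 6 COMPARISON WITH BIZ

An *elimination procedure* keeps a shrinking set of survivors, takes one sample from each survivor at every stage, and selects a survivor. With a common known variance, the procedures of Paulson (1964) and Kim and Nelson (2001) have this form. So does BIZ, which has the IZ guarantee by Frazier (2014).

**Theorem 3.** *For normal samples, any sequence of elimination procedures with the IZ guarantee satisfies*
$$\liminf_{k\to\infty}\ \sup_{\mu\text{ slippage}}\mathbb E_\mu T/k\ge2L .$$

*Proof.* Fix a grid time $H$. Let $T_x$ be the time given to $x$, and let $a_k=k^{-1}\sum_x\mathbb E_0(T_x\wedge H)$. In an elimination procedure, $T_x\wedge H$ depends only on the seed and the paths up to time $H$. On these, the uniform mixture of the unit-vector configurations has density $k^{-1}\sum_xD_1(Y_x)$, which tends to $1$ in mean square. So the slippage cost per alternative is at least $a_k-o(1)$. Passing to a subsequence, we may assume that $a_k\le K$ for a constant $K$ that does not depend on $H$.

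Let $A_x$ be the event that $T_x\ge H$, or that the procedure stops before time $H$ and selects $x$. Under the $x$-th unit vector, $A_x$ has probability at least $1-\alpha$. The average $\bar\pi$ of the null probabilities $\pi_x=\mathbb P_0(A_x)$ is at most $K/H+1/k$.

The relative entropy of the null run with respect to the run under the $x$-th unit vector, both stopped at time $H$, is $\mathbb E_0(T_x\wedge H)/2$. By the data-processing inequality, this is at least $(1-\pi_x)L-\mathrm{ent}(\pi_x)$, where $\mathrm{ent}$ is the binary entropy. Concavity gives
$$a_k/2\ge(1-\bar\pi)L-\mathrm{ent}(\bar\pi).$$
Let $k\to\infty$ and then $H\to\infty$. ∎

The table evaluates Theorems 2(a) and 3 as $h\to0$. Costs are in units of $\lambda^2/\delta^2$ samples per alternative. We use $\theta=0.6$ throughout, and $r=0.69$, $0.55$ and $0.34$ in the three rows. The entries are values of the formulas above, not simulation estimates.

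| $P^*$ | Optimum is at least | Optimum is at most | BIZ takes at least | BIZ / optimum is at least |
|---|---|---|---|---|
| 0.90 | 1.92 | 2.25 | 4.60 | 2.05 |
| 0.95 | 2.20 | 2.57 | 5.99 | 2.33 |
| 0.99 | 2.80 | 3.28 | 9.21 | 2.80 |

The bounds on the optimum apply to both the slippage cost and the minimax cost over PZ. By Theorem 2(b), the ratio of the elimination bound $2L$ to the optimum tends to $4$ as $P^*\to1$.

The gap has a simple cause. An elimination procedure must discard almost all alternatives before it has found the best, so it tests each of them against a lead of $\delta$. A procedure that finds the best first needs only to test the others against a lead of $2\delta$, which takes a quarter of the time.

## 7 CONCLUSION

We have determined the limiting least expected sample size of IZ selection in the slippage configuration, at every confidence level, and have evaluated it together with the minimax cost over the preference zone. Even after the conservatism of Bonferroni's inequality is removed, equal sampling of survivors costs more than twice the optimum at the usual confidence levels.

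Some questions remain. We have no closed form for (3). We have bracketed the minimax cost, but have not proved that it equals the slippage cost at each fixed $P^*$. Finally, our algorithms are built for the limit $k\to\infty$, and we make no claim about how large $k$ must be before they outperform BIZ.
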